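\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\Qhat}{\widehat Q_{\beta}}
\newcommand{\fancyA}{\mathcal{A}}
\newcommand{\fancyO}{\mathcal{O}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{A Short Proof of Action Maximization for\\ Radial-Basis Value Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Q-learning with continuous actions needs a value function that is cheap to maximize. The main theorem of Asadi et al.\ states that a radial-basis value function (RBVF) can be maximized by checking its centroids: exactly in one dimension, and with error $\fancyO(e^{-\beta})$ in higher dimensions, where $\beta$ is the inverse smoothing parameter. We give a proof that takes one paragraph per case and rests on the sign of a single sum. The proof also shows more. In any dimension, the error is exactly zero for large $\beta$ unless two centroid locations tie for the largest value. When they do tie, the literal rate $\fancyO(e^{-\beta})$ can fail. We prove that the error is always $\fancyO(e^{-\delta\beta})$ for an explicit distance $\delta>0$, and that this exponent cannot be improved in general.
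\end{abstract}

\section{Introduction}
A value-based reinforcement learning (RL) agent maximizes its learned $Q$ function whenever it acts greedily or forms a bootstrapped target. With continuous actions this is a non-convex problem, so it is useful to have a function class whose maximum can be found among finitely many known candidates.

One such class comes from inverse-distance interpolation, which obeys a maximum principle \citep{gordon}. Wire fitting \citep{baird} uses related weights to force the maximum onto a control point, and \citet{korkmaz} have scaled this approach to deep RL. These constructions rely on a weight that becomes infinite at the best control point.

\citet{asadi} use bounded, negative-exponential weights instead. Their radial-basis value functions (RBVFs) do not interpolate the centroid values, so the location of the maximum needs an argument, which is their Theorem~1. For one-dimensional actions they sort the centroids, express all weights through those of two neighbors, pose a linear program, map its extreme points back to actions by monotonicity, and treat the two outer intervals by a separate calculation. For higher dimensions they use a chain of estimates that includes an inequality of \citet{song}. We know of no proof other than theirs. In a different setting, \citet[proof of Theorem~3.2]{xiong} use convexity to show that a positive combination of the same kernels on the line is maximized at a data point. An RBVF is a ratio of two combinations, and it need not be convex between centroids.

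We prove the theorem by starting at an arbitrary action, moving to a centroid, and checking that one sum does not become negative. On the line, that sum changes from $0$ to $(e^{\beta t}-e^{-\beta t})S$ with $S,t\geq0$. This identity replaces all five steps listed above. In higher dimensions, the triangle inequality controls the same sum.

Three ingredients are borrowed. Turning a ratio into a sum by subtracting its level is the usual device of fractional programming \citep{dinkelbach}. The observation that weights on one side of an action scale together is due to \citet{asadi}. Our estimate~\eqref{eq:deficit} is a condensed form of their higher-dimensional calculation. What we add is the direct move to a centroid, the exactness result that it gives in every dimension, and an example that determines the correct rate.

\section{Background}
A deep RBVF maps a state $s$, through a network with parameters $\theta$, to centroid locations $a_1,\dots,a_N$ in a compact action space $\fancyA\subset\mathbb{R}^d$ and to centroid values $v_1,\dots,v_N\in\mathbb{R}$. We fix $s$ and $\theta$ and omit them from the notation. Given $\beta\geq0$ and any norm, the RBVF is
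\begin{equation*}
\Qhat(a):=\frac{\sum_{i=1}^N w_i(a)\,v_i}{\sum_{i=1}^N w_i(a)}\ ,\qquad\textrm{where}\quad w_i(a):=e^{-\beta\norm{a-a_i}}\ .
\end{equation*}
An agent that searches only over the centroids incurs the \emph{gap}
\begin{equation*}
G(\beta):=\max_{a\in\fancyA}\Qhat(a)-\max_{i}\Qhat(a_i)\ \geq\ 0\ .
\end{equation*}
Theorem~1 of \citet{asadi} states that $G(\beta)=0$ when $d=1$, and that $G(\beta)=\fancyO(e^{-\beta})$ when $d>1$. Here and below, asymptotic statements refer to $\beta\to\infty$ with the locations and values held fixed.

Centroids that share a location have equal weights, so replacing each of their values by their mean leaves $\Qhat$ unchanged. We assume that this has been done. If all values are then equal, $\Qhat$ is constant and $G=0$, so we exclude this case. Finally, we choose the labels so that $v_1=\max_i v_i$.

\section{Maximizing Radial-Basis Value Functions}
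Three numbers describe how the first centroid stands out from the others: its \emph{margin} $m$, its \emph{separation} $\delta$, and the \emph{range} $\Delta$ of the values,
\begin{equation*}
m:=v_1-\max_{i:\,a_i\neq a_1}v_i\ ,\qquad
\delta:=\min_{i:\,v_i<v_1}\norm{a_1-a_i}\ ,\qquad
\Delta:=v_1-\min_i v_i\ .
\end{equation*}
Our conventions give $\delta>0$ and $m\geq0$. The margin is zero only when two different locations tie for the largest value. We can now state the result, which is proved in the Appendix.

\begin{theorem}\label{thm:gap}
The following hold for every $\beta\geq0$.
\begin{enumerate}
\item If $d=1$, then $G(\beta)=0$.
\item For every $d$,
\begin{equation}\label{eq:main}
G(\beta)\leq\max\{0,\ E(\beta)-m\}\ ,\qquad\textrm{where}\quad
E(\beta):=\sum_{i=2}^N\frac{v_1-v_i}{1+e^{\beta\norm{a_1-a_i}}}\leq N\Delta\,e^{-\delta\beta}\ .
\end{equation}
In particular, $G(\beta)=\fancyO(e^{-\delta\beta})$. If $m>0$, then $G(\beta)=0$ for all $\beta\geq\frac1\delta\log\frac{N\Delta}{m}$.
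\end{enumerate}
\end{theorem}

Part 1 is the first part of the original theorem. For the second part, the argument of \citet{asadi} arrives at the explicit bound
\begin{equation}\label{eq:old}
G(\beta)\leq\Delta\sum_{i=2}^N\frac{1}{1+e^{\beta\norm{a_1-a_i}}}\ ,
\end{equation}
which follows from \eqref{eq:main} term by term. (It also follows for unaveraged values, since averaging serves only to make $\delta$ positive.)

They abbreviate the right side of \eqref{eq:old} as $\fancyO(e^{-\beta})$. If this is read as exponential decay in $\beta$, Theorem~\ref{thm:gap} establishes it for every RBVF. That includes RBVFs with a repeated best location, for which \eqref{eq:old} does not tend to zero. If it is read literally, then \eqref{eq:old} gives it only when every other centroid is at distance at least $1$ from $a_1$. Theorem~\ref{thm:gap} gives the literal rate whenever $\delta\geq1$, and also whenever $m>0$, however close the centroids are. In the remaining case, $m=0$ and $\delta<1$, the literal statement is false in general.

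\begin{proposition}\label{prop:sharp}
Let $d\geq2$ and $c>\delta>0$. There is an RBVF on a cube in Euclidean $\mathbb{R}^d$, with four distinct centroids, margin $0$ and separation $\delta$, for which $e^{c\beta}G(\beta)\to\infty$.
\end{proposition}

For a concrete instance, take $\fancyA=[0,1]^2$. Put the value $1$ at $(\frac14,0)$ and $(0,\frac14)$, and the value $0$ at $(\frac34,0)$ and $(0,\frac34)$. For large $\beta$ the origin beats the best centroid by $(1-o(1))\,e^{-\beta\sqrt{10}/4}$, and $\sqrt{10}/4<1$.

\citet{asadi} pair their maximization theorem with universal approximation. For completeness, the Appendix records a brief proof of that property as Theorem~\ref{thm:ufa}.

\section{Conclusion}
Both parts of the maximization theorem for RBVFs follow from tracking one signed sum as an action moves to a centroid. The argument needs no linear programming, calculus, or outside lemma. It recovers the guarantees established by the original proof, gives the correct exponent when the best value is tied, and shows that centroid search is eventually exact when it is not.

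\section{Future Work}
The condition $E(\beta)\leq m$ certifies that centroid search is exact at a given state, and it can be checked with $N-1$ distance evaluations. We have not measured how often trained networks satisfy it at the moderate values of $\beta$ used in practice. It would be interesting to do so, and to test whether the condition can guide a state-dependent choice of $\beta$.

\section{Appendix}
\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix an action $a$, let $q:=\Qhat(a)$, and define
\begin{equation*}
F(b):=\sum_{i=1}^N (v_i-q)\,w_i(b)\ .
\end{equation*}
Then $F(a)=0$, and $F(b)\geq0$ holds exactly when $\Qhat(b)\geq q$.

\medskip\noindent\emph{Part 1.} We need a centroid at which $F\geq0$, so assume that $a$ is not itself a centroid. The centroids to the left and to the right of $a$ make contributions to $F(a)$ that cancel. Hence some nonempty side contributes $S\geq0$, and the other side, possibly empty, contributes $-S$. Move from $a$ to the nearest centroid $a_j$ on the first side, a distance $t$ away. Every centroid on that side comes closer by $t$, and every other centroid recedes by $t$. Therefore
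\begin{equation*}
F(a_j)=e^{\beta t}S-e^{-\beta t}S\geq0\ .
\end{equation*}

\medskip\noindent\emph{Part 2.} The triangle inequality gives $w_1(a)\,w_i(a_1)\leq w_i(a)$, with equality if $a_i=a_1$. Suppose that $q>v_1-m$. Then $v_i-q<0$ whenever $a_i\neq a_1$, so multiplying by $v_i-q$ and summing gives
\begin{equation*}
w_1(a)\,F(a_1)\geq F(a)=0\ .
\end{equation*}
Thus either $q\leq\Qhat(a_1)$ or $q\leq v_1-m$. Also, since $\sum_k w_k(a_1)\geq1+w_i(a_1)$ for each $i\geq2$,
\begin{equation}\label{eq:deficit}
v_1-\Qhat(a_1)=\sum_{i=2}^N\frac{(v_1-v_i)\,w_i(a_1)}{\sum_k w_k(a_1)}\leq E(\beta)\ .
\end{equation}
Together these give $q-\Qhat(a_1)\leq\max\{0,E(\beta)-m\}$. Each term of $E(\beta)$ is at most $\Delta e^{-\delta\beta}$, which proves \eqref{eq:main} and its two consequences.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Choose $r>0$ so small that $\rho:=\sqrt{r^2+(r+\delta)^2}<c$. With $\mathbf e_1,\mathbf e_2$ the first two coordinate vectors, set
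\begin{equation*}
a_1=r\mathbf e_1,\quad a_2=r\mathbf e_2,\quad a_3=(r+\delta)\mathbf e_1,\quad a_4=(r+\delta)\mathbf e_2,\qquad (v_1,v_2,v_3,v_4)=(1,1,0,0)\ ,
\end{equation*}
and let $\fancyA$ be a cube containing these points and the origin. The distances from $a_1$ to $a_2,a_3,a_4$ are $\sqrt2\,r$, $\delta$ and $\rho$. Since $\rho>\delta$, the separation is $\delta$, and the margin is $0$.

As $\beta\to\infty$, we have $\Qhat(a_1)=\Qhat(a_2)\to1$ and $\Qhat(a_3)=\Qhat(a_4)\to0$, so $a_1$ is a best centroid for large $\beta$. Writing $x=e^{-\beta\delta}$, $y=e^{-\beta\sqrt2\,r}$ and $z=e^{-\beta\rho}$, we then have
\begin{equation*}
G(\beta)\geq\Qhat(0)-\Qhat(a_1)=\frac1{1+x}-\frac{1+y}{1+x+y+z}=\frac{z-xy}{(1+x)(1+x+y+z)}\ .
\end{equation*}
Because $\rho^2=\delta^2+2r\delta+2r^2<(\delta+\sqrt2\,r)^2$, we have $xy=o(z)$. The right side is therefore $(1-o(1))\,e^{-\beta\rho}$, and $\rho<c$.
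\end{proof}

The last result is Theorem~2 of \citet{asadi}. See \citet{benaim} for normalized Gaussian units. The split into near and far centroids used below is standard, and we claim no novelty for it.

\begin{theorem}\label{thm:ufa}
Let $f$ be continuous on the compact set $\fancyA$, and let $\epsilon>0$. There are centroid locations, centroid values, and a number $\beta_0$ such that $|f(a)-\Qhat(a)|\leq\epsilon$ for all $a\in\fancyA$ and all $\beta\geq\beta_0$.
\end{theorem}

\begin{proof}
By uniform continuity, choose $\eta>0$ such that $|f(a)-f(b)|\leq\epsilon/2$ whenever $\norm{a-b}\leq2\eta$. By compactness, choose $a_1,\dots,a_N\in\fancyA$ such that every action is within $\eta$ of one of them, and set $v_i=f(a_i)$. Then $\sum_k w_k(a)\geq e^{-\beta\eta}$, so a centroid farther than $2\eta$ from $a$ has normalized weight at most $e^{-\beta\eta}$. Separating these centroids from the rest gives
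\begin{equation*}
|f(a)-\Qhat(a)|\leq\frac\epsilon2+2N e^{-\beta\eta}\max_{b\in\fancyA}|f(b)|\ .
\end{equation*}
The right side does not depend on $a$, and it is at most $\epsilon$ for all large $\beta$.
\end{proof}

\end{document}
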